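# One-Class Classification from All Projections: $\varepsilon^{-1-o(1)}$ Samples Suffice for Each Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-class classifier FROCC rejects a point if, along one of its directions, the point falls outside the projected training data or in a gap of relative length above $\varepsilon$. Its generalization for $\varepsilon<1$ was left open. For the linear kernel we bound the false rejection rate over all directions at once. For each density on $\mathbb R^d$ and all $\delta,\gamma\in(0,1)$, the rate after $n$ samples exceeds $\delta$ with probability at most $2\exp(-n\varepsilon^{1+\gamma}/C)$, where $C$ depends on the density, $\delta$ and $\gamma$. The exponent $1$ is optimal in every dimension. The proof rests on a Nikodym maximal inequality in which averaging over lengths removes the usual logarithmic loss.

We also show that $\varepsilon^{-\gamma}$ cannot be replaced by a power of $\log(1/\varepsilon)$, even for one fixed uniform distribution. If a density bounded by $2$ may depend on $\varepsilon$, the loss is almost polynomial. For instance, an expected rate below $\varepsilon^a$ can require $\varepsilon^{-1-c/\log^8(1/a)}$ samples, for small fixed $a$ and small $\varepsilon$.

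## 1 Introduction

One-class classification asks for a description of a normal class from examples of that class alone. The description should be tight enough to expose anomalies, but it must accept normal points that were not seen in training. Standard methods balance these demands by solving an optimization problem [2, 3].

Bhattacharya, Varambally, Bagchi and Bedathur [1] proposed a simpler method, FROCC. It projects the data on $m$ random directions and breaks each projection into intervals at the gaps of relative length above $\varepsilon$. A query must lie in an interval along every direction. More directions and a smaller $\varepsilon$ expose more anomalies, and also create more ways to reject a normal point. The analysis in [1] treats $\varepsilon=1$ through the convex hull, which does not depend on $m$, and leaves $\varepsilon<1$ open.

We ask how much data makes it safe to use as many directions as one likes. One direction already needs about $1/\varepsilon$ points. For all directions, one can cut space into cubes of side comparable to $\varepsilon$ and use the convex hull inside each cube, but this takes on the order of $\varepsilon^{-d}$ points. The obstacle to doing better is classical. A set of positive volume can have, through each of its points, a hyperplane that meets it nowhere else [7, 8]. With enough directions, FROCC will find any empty slab around such a hyperplane.

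The key observation is that a slab through $y$ is very light only if it avoids the bulk of the distribution at many different distances from $y$. Besicovitch-type constructions arrange this at any one distance. A Fourier argument limits the number of distances at which it can happen together.

**Our contributions.** All results concern the linear kernel and a fixed dimension $d\ge2$.

- For each density, $\varepsilon^{-1-o(1)}$ samples make FROCC generalize for all choices of directions simultaneously, with exponentially small failure probability (Theorem 5). The constants depend on the density. The exponent $1$ is exact for every compactly supported density.
- For one fixed uniform distribution, FROCC with enough directions rejects almost every normal point even after $\varepsilon^{-1}\exp(\log^c(1/\varepsilon))$ samples, for some $c>0$ (Theorem 7).
- For densities bounded by $2$ that may depend on $\varepsilon$, the loss can be almost a power of $\varepsilon$ when the target error decreases very slowly (Theorem 10). In particular, no bound of the form $\mathrm{poly}(1/\delta)\,\varepsilon^{-1-o(1)}$ for target error $\delta$ holds over this class.

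**Organization.** Section 2 discusses earlier work, and Section 3 defines the classifier and its risk. Section 4 contains the results and their proofs. Section 5 records what remains open.

## 2 Related Work

**One Class Classification.** The support estimator of Devroye and Wise [4] accepts the points within distance $\varepsilon$ of the sample. For a density it needs on the order of $\varepsilon^{-d}$ points. Over all directions, FROCC with $\varepsilon=1$ is the convex hull, whose missing mass is a classical subject [5]. Graham and Oberman [6] study the approximation of a hull from random directions.

The stability notion of [1] is introduced to show that the bias converges to zero in probability, exponentially fast in $n$. We prove this conclusion, together with leave-one-out stability. We do not claim the $O(1/n)$ rate in their definition. Over all directions the leave-one-out error is already of order $n^{-2/3}$ for a disc at $\varepsilon=1$ [5].

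**Nikodym Sets and Maximal Functions.** Nikodym [7] constructed the exceptional sets mentioned above in the plane, and Falconer [8] did so for hyperplanes. Recent quantitative work includes [9, 10]. Córdoba [11] proved the planar $L^2$ maximal inequality, whose norm has order $\sqrt{\log(1/\varepsilon)}$. Our Theorem 3 uses the standard Fourier approach to such bounds (see [12]). Its new feature is the gain from averaging over lengths, which we have not found in the literature.

**Incidence Lower Bounds.** Cohen, Pohoata and Zakharov [13] consider $N$ points in the unit square, each with a line through it. They show that some point is within $N^{-2/3+o(1)}$ of another point's line. Applied to a random sample, this gives an average mass of at least $\varepsilon^{3/2+o(1)}$ for $\varepsilon$-strips through the points of any distribution on the square. Proposition 4 gives the optimal exponent $1$, in every dimension, for each fixed density.

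The constructions in [14, 15, 16] gain a power of $1/\varepsilon$ on sets of polynomially small area. Proposition 9 gains almost a power on sets of almost constant area. It shares with the arithmetic constructions the idea of making real lines behave like lines in a discrete plane. Storing a vector in separated blocks of digits goes back to Behrend [17], and choosing slopes digit by digit is familiar from non-archimedean Kakeya sets [18]. Lemma 6 is the classical Perron tree, in a form close to Keich's [19].

## 3 FROCC over All Directions

**Definition 1 (FROCC [1], linear kernel).** Let $S\subset\mathbb R^d$ be finite and $\varepsilon\in(0,1]$. For a unit vector $w$, let $\rho_w$ be the length of the smallest interval containing $\{\langle w,x\rangle:x\in S\}$. Delete from this interval every open gap between consecutive projections that is longer than $\varepsilon\rho_w$. The direction $w$ *rejects* $y$ if $\langle w,y\rangle$ is not in what remains. FROCC draws $m$ independent uniform directions and rejects $y$ if any of them does.

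Let $S$ consist of $n$ independent samples from $P$. The *risk over all directions* is
$$R(S,\varepsilon)=P\{y:\text{some unit vector rejects }y\}.$$
Training points are never rejected, so this is also the bias. It bounds the false rejection rate for every $m$, even when the directions depend on the data.

Rejection is an open condition on $(w,y)$. Hence the false rejection rate with $m$ random directions increases almost surely to $R(S,\varepsilon)$ as $m\to\infty$. Our lower bounds concern this limit.

Define the slab
$$\Sigma(y,w,\omega)=\{x:0\le\langle w,x-y\rangle\le\omega\}.$$

**Fact 2.**

1. If $\rho_w\ge\rho>0$ and $w$ rejects $y$, then one of the two slabs $\Sigma(y,\pm w,\varepsilon\rho/2)$ misses $S$.
2. If $S$ has diameter at most $\Delta$ and misses $\{x:|\langle w,x-y\rangle|\le\varepsilon\Delta\}$, then $w$ rejects $y$.

Both parts follow by considering the gap, bounded or unbounded, that contains $\langle w,y\rangle$.

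## 4 Theoretical Analysis

We establish three properties of $R(S,\varepsilon)$:

1. For each density it is small once $n\ge\varepsilon^{-1-\gamma}$ and $\varepsilon$ is small.
2. A polylogarithmic factor cannot take the place of $\varepsilon^{-\gamma}$.
3. For bounded densities that depend on $\varepsilon$, and a slowly decreasing target error, the necessary factor is almost a power of $1/\varepsilon$.

### 4.1 Stability of FROCC

#### 4.1.1 Terminology and notation

We write $|E|$ for Lebesgue measure and $\log$ for the base-two logarithm. Constants $c_d,C_d>0$ depend only on $d$ and may change between occurrences.

Write $y=(y',y_d)\in\mathbb R^{d-1}\times\mathbb R$, and fix a width $\omega\in(0,1/2]$. For a length $r>0$ and a slope $v\in\mathbb R^{d-1}$, let
$$A_{r,v}g(y)=\mathrm E\,g\big(y'+rZ,\;y_d+r\langle v,Z\rangle+\omega Z_0\big),$$
where $(Z,Z_0)$ is a standard Gaussian vector in $\mathbb R^{d-1}\times\mathbb R$. This is a smooth average over a plate of length $r$ and thickness $\omega$.

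Let $V=[-1,1]^{d-1}$, and let $\mathcal R$ be a set of $k$ distinct powers of two in $(0,1]$. Define
$$\mathcal Mg(y)=\sup_{v\in V}\frac1k\sum_{r\in\mathcal R}A_{r,v}g(y).$$

#### 4.1.2 Results

We begin with the general inequality. For $k=1$ it has Córdoba's logarithmic loss. When $k$ is proportional to $\log(1/\omega)$, the loss disappears.

**Theorem 3.** For every nonnegative $g\in L^2(\mathbb R^d)$,
$$\|\mathcal Mg\|_2\le C_d\left(1+\sqrt{\frac{\log(1/\omega)}k}\right)\|g\|_2 .$$

*Proof.* For $I\subseteq\{1,\dots,d-1\}$, let $\partial_I$ differentiate once in each $v_l$ with $l\in I$. On an interval of length $\theta$ we have $\sup|G|\le\theta^{-1}\int|G|+\int|G'|$. Take $\theta=2^{-i}$ with $i\ge0$, and tile $V$ by cubes of side $\theta$. Applying this inequality in each variable, followed by Cauchy–Schwarz, gives for smooth $G$
$$\sup_V|G|^2\le C_d\sum_I\theta^{2|I|-d+1}\int_V|\partial_IG|^2\,dv.\tag{1}$$

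In frequency variables $(\zeta,\xi)\in\mathbb R^{d-1}\times\mathbb R$, the multiplier of $A_{r,v}$ is
$$a_{r,v}(\zeta,\xi)=\exp\big(-\tfrac12r^2|\zeta+\xi v|^2-\tfrac12\omega^2\xi^2\big).$$
We split the sum of these multipliers as
$$\sum_ra_{r,v}=\sum_ra_{r,v}\mathbf 1_{\{r|\xi|<1\}}+\sum_{i\ge1}b_{i,v},\qquad b_{i,v}=\sum_ra_{r,v}\mathbf 1_{\{2^{i-1}\le r|\xi|<2^i\}}.$$
The product of $\hat g$ with $a_{r,v}$, or with any of its derivatives in $v$, is integrable, locally uniformly in $v$. So the corresponding decomposition of $\sum_rA_{r,v}g(y)$ holds pointwise, and its terms are smooth in $v$.

Where $r|\xi|<1$, all the derivatives $\partial_Ia_{r,v}$ are bounded by $C_d$. By (1) with $\theta=1$ and Plancherel's theorem, each of the first $k$ terms has a supremum over $v$ with $L^2$ norm at most $C_d\|g\|_2$.

Now fix $i\ge1$. For each $\xi$, at most one $r\in\mathcal R$ satisfies $2^{i-1}\le r|\xi|<2^i$. Let $g_i$ be the Fourier restriction of $g$ to the frequencies for which there is such an $r$. At these frequencies $|\xi|\ge2^{i-1}$, and the substitution $u=r(\zeta+\xi v)$ gives
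$$\int_V|\partial_Ib_{i,v}|^2\,dv\le C_d(r|\xi|)^{2|I|-d+1}e^{-\omega^2\xi^2}\le C_d\,2^{i(2|I|-d+1)}e^{-\omega^24^{i-1}}.$$
By (1) with $\theta=2^{-i}$ and Plancherel's theorem, the supremum over $v$ of the term with multiplier $b_{i,v}$ has $L^2$ norm at most $C_de^{-\omega^24^{i-1}/2}\|g_i\|_2$.

Each frequency occurs in at most $k$ of the $g_i$. Therefore
$$\sum_i\|g_i\|_2^2\le k\|g\|_2^2,\qquad\text{while}\qquad \sum_{i\ge1}e^{-\omega^24^{i-1}}\le C\log(1/\omega).$$
By Cauchy–Schwarz, the terms with $i\ge1$ contribute at most $C_d\sqrt{k\log(1/\omega)}\,\|g\|_2$. Dividing by $k$ completes the proof. ∎

It follows that no slab through a typical point is much lighter than its width.

**Proposition 4.** If $P$ has a density and $\gamma\in(0,1)$, then
$$\lim_{\omega\to0}P\big\{y:\ P(\Sigma(y,w,\omega))<\omega^{1+\gamma}\text{ for some unit vector }w\big\}=0 .$$

*Proof.* Let $f$ be the density and fix $\delta>0$. Choose $\alpha>0$ so that $E=\{f\ge\alpha\}$ has $P(E)\ge1-\delta$. The set $E$ has finite volume. So for any $p>0$ there is a finite union $U$ of open cubes with $|U\triangle E|\le p$. Put $F=U\setminus E$.

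Let $\beta=\gamma/d$, and let $\mathcal R$ consist of the powers of two in $[\omega^\beta,\omega^{\beta/2}]$. For small $\omega$ we have $k\ge\frac\beta3\log(1/\omega)$. Theorem 3 then gives $\|\mathcal M\mathbf 1_F\|_2^2\le C_dp/\beta$.

Suppose that the last coordinate of $w=(w',w_d)$ is the largest in absolute value, and put $v=-w'/w_d\in V$. The slab $\Sigma(y,w,\omega)$ contains the plates
$$\Pi_r=\big\{y+(t,\langle v,t\rangle+\sigma):\ t\in[-r,r]^{d-1},\ 0\le\sigma\operatorname{sgn}w_d\le\omega\big\}.$$
The Gaussian kernel of $A_{r,v}$ is at least $c_d/|\Pi_r|$ on $\Pi_r$. So if $\mathcal M\mathbf 1_F(y)<c_d/2$, then
$$|\Pi_r\cap F|\le|\Pi_r|/2\quad\text{for some }r\in\mathcal R.\tag{2}$$
Repeat this with each coordinate in the last position, and apply Chebyshev's inequality. Outside a set $B_\omega$ of volume at most $C_dp/\beta$, every $y$ satisfies (2) for every $w$.

The plates have diameter at most $C_d\omega^{\beta/2}$. Let $U_\omega$ consist of the points of $U$ farther than this from its complement, so that $|U\setminus U_\omega|\to0$. For $y\in U_\omega\setminus B_\omega$, at least half of the plate in (2) lies in $E$. Hence, for small $\omega$,
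$$P(\Sigma(y,w,\omega))\ge\tfrac\alpha2\,\omega^{1+\beta(d-1)}\ge\omega^{1+\gamma}.$$

For small $\omega$, the points of $E$ outside $U_\omega\setminus B_\omega$ have volume at most $2p+C_dp/\beta$. By absolute continuity, their probability is at most $\delta$ if $p$ was chosen small enough. The upper limit in the statement is thus at most $2\delta$, and $\delta$ is arbitrary. ∎

Combining Proposition 4 with Fact 2 gives the main result.

**Theorem 5.** Let $P$ have a density on $\mathbb R^d$, and let $\delta,\gamma\in(0,1)$. There is $C=C(P,\delta,\gamma)$ such that, for all $n\ge1$ and $\varepsilon\in(0,1]$,
$$\Pr\{R(S,\varepsilon)>\delta\}\le2\exp\big(-n\varepsilon^{1+\gamma}/C\big).$$
If $P$ also has compact support, then $\mathrm E\,R(S,\varepsilon)\to1$ whenever $n\varepsilon\to0$.

*Proof.* Almost surely, $d+1$ samples are affinely independent. So there is $\rho\in(0,1)$ such that, with probability at least $3/4$, their convex hull has width at least $\rho$ in every direction. Decrease $\rho$ so that the probability in Proposition 4, with $\gamma/2$ in place of $\gamma$, is at most $\delta$ for all $\omega\le\rho/2$. Put $\omega=\varepsilon\rho/2$ and $\mu=\omega^{1+\gamma/2}$.

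Slabs in $\mathbb R^d$ have VC dimension $O(d)$. By the net theorem [20], a sample of size $n_0=\lceil C_d\mu^{-1}\log(2/\mu)\rceil$ meets every slab of probability at least $\mu$, with probability at least $3/4$. We may assume $n_0\ge d+1$. Note that $n_0\le C(P,\delta,\gamma)\,\varepsilon^{-1-\gamma}$.

Take $\lfloor n/n_0\rfloor$ disjoint blocks of $n_0$ training points. Each block has both the width property and the net property with probability at least $1/2$. Suppose that some block has both. By Fact 2, every rejected $y$ then has an empty slab $\Sigma(y,w,\omega)$, and this slab has probability below $\mu$. Hence $R(S,\varepsilon)\le\delta$. All the blocks fail with probability at most $2\cdot2^{-n/n_0}$, which proves the first claim.

For the second, fix $w$ and let $\Delta$ be the diameter of the support. Put $\pi_\varepsilon(y)=P\{x:|\langle w,x-y\rangle|\le\varepsilon\Delta\}$. The projection of $P$ has a density, so Lebesgue's differentiation theorem gives $\pi_\varepsilon(y)=O_y(\varepsilon)$ for $P$-almost every $y$. By Fact 2, $y$ is rejected with probability at least $1-n\pi_\varepsilon(y)$. Dominated convergence finishes the proof. ∎

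A training point is independent of the other $n-1$. So the probability that deleting it changes its own classification is at most $\delta+2\exp(-(n-1)\varepsilon^{1+\gamma}/C)$, for every $m$. This is the leave-one-out stability mentioned in Section 2.

### 4.2 Logarithmic factors do not suffice

Both lower bounds are built in the plane. We write points as $(h,x)$ and regard lines as graphs over the $h$-axis. A *strip* is the region between two parallel segments over an interval of $h$. Its *length* is the length of that interval, and its *width* is measured in the $x$-direction.

**Lemma 6 (Perron tree).** Let $\ell\ge1$ be an integer and $M\ge4$. The unit square contains $4^\ell$ strips over $[0,1]$, with disjoint interiors and width $\omega=4^{-\ell}/8$, that have the following property. If they are extended to all $h$ and widened by $2\omega$ on each side, their union has area at most $2M^2/\ell$ in the region $4\le|h|\le M$.

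*Proof.* Put $\kappa_j=(2j-\ell)/(4\ell)$. For $u\in\{0,1\}^{2\ell}$, take the strip with lower edge
$$x_u(h)=\tfrac12\sum_{j=1}^{2\ell}u_j2^{-j}(1-\kappa_jh).$$
For $h\in[0,1]$, the numbers $1-\kappa_jh$ lie in $[1/4,5/4]$ and are nonincreasing in $j$. So the strips lie in the square. If $u$ and $u'$ first differ at $j$, their lower edges are at least $\frac12(1-\kappa_jh)4^{-\ell}\ge\omega$ apart.

For $4\le|h|\le M$, choose $1\le j\le\ell$ with $|\kappa_j-1/h|\le1/(2\ell)$. For $i\ge j$ we have $|1-\kappa_ih|\le M(i-j+1)/(2\ell)$. Once $u_1,\dots,u_{j-1}$ are fixed, $x_u(h)$ therefore varies in an interval of length at most $2^{-j}M/\ell$. The section of the union at $h$ has measure at most $2^{j-1}(2^{-j}M/\ell+5\omega)\le M/\ell$. ∎

**Theorem 7.** There are an absolute constant $c>0$ and a set in $[0,1]^d$, of volume at least $1/2$, whose uniform distribution satisfies
$$\mathrm E\,R(S,\varepsilon)\ge1-n\varepsilon\exp\big(-\log^c(1/\varepsilon)\big)$$
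for all $n$ and all sufficiently small $\varepsilon$.

*Proof.* For a large integer $N$, put $b=\lceil64\ln N\rceil$, $M=2^{b+3}$ and $\ell=M^2N^4$. Both $M$ and $\ell$ are bounded by fixed powers of $N$.

*A sequence of partitions.* A *trapezoid* is the region between two noncrossing segments over an interval of $h$. Starting from the unit square, we refine a partition into trapezoids in $N$ rounds. After round $i$ all pieces have length $2^{-i}$. Boundaries are discarded.

In each round, cut every trapezoid at the midpoint of its interval. The wider half contains a parallelogram along its lower edge with half the area of the original trapezoid. Put an affine copy of the strips of Lemma 6 in this parallelogram, and say that their points are *captured* in this round. Slice each strip into $2^N$ parallel strips of equal width. What is left of the trapezoid consists of at most $4^\ell+3$ trapezoids of half the length.

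A round captures exactly $1/16$ of each piece. It multiplies the number of pieces by at most $2^{2\ell+N+2}$.

*The set.* Put $\omega_N=2^{-N(2\ell+N+3)}$. Obtain $E_N$ by deleting the following from the square.

- The affine images of the small unions in Lemma 6. Their total area is at most $NM^2/\ell=N^{-3}$.
- The points that go uncaptured for $b$ consecutive rounds. Their area is at most $N(15/16)^b\le N^{-3}$.
- The points captured by a strip whose width, before slicing, is below $\omega_N$. By the count of pieces, their area is at most $2^{-N}$.

Thus $|E_N|\ge1-3N^{-3}$.

*The lines.* Through $y\in E_N$ draw the line parallel to the lower edge of its final trapezoid. Suppose that $y$ is captured in round $i$ by a strip of width $\omega$. The final trapezoid has length $2^{-N}$ and lies in a slice of width $2^{-N}\omega$. So the slope of the line differs from that of the strip by at most $\omega$. The first capture occurs by round $b$, so the slope is at most $2^b+1$ in absolute value.

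Let $\eta\le2^{-b-2}\omega_N$. Over $0\le h\le1$, the Euclidean $\eta$-neighbourhood of the line lies in the extended and widened strip. Hence it contains no point of $E_N$ whose $h$-coordinate differs from that of $y$ by an amount in
$$[\,5\cdot2^{-i},\ (M-1)2^{-i}\,].$$
Among any $b$ consecutive rounds there is a capture, and $M-1\ge5\cdot2^b$. These intervals therefore cover $[5\cdot2^{b-N},1]$. For large $N$, the neighbourhood meets $E_N$ in area at most
$$2^{b+3}\eta\cdot10\cdot2^{b-N}\le\eta\,2^{-N/2}.$$

*The distribution.* For large $N_0$, the set $E=\bigcap_{N\ge N_0}E_N$ has area at least $1/2$. Let $P$ be uniform on $E\times[0,1]^{d-2}$, and put $\eta=\sqrt d\,\varepsilon$. For a small absolute $c'>0$, the choice $N=\lfloor\log^{c'}(1/\varepsilon)\rfloor$ satisfies the condition on $\eta$ when $\varepsilon$ is small. Every point of the set is then on the middle hyperplane of a slab of half-width $\eta$ and probability at most $2\eta2^{-N/2}$. Fact 2 and a union bound over the sample give the theorem with $c=c'/2$. ∎

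### 4.3 Bounded densities can lose almost a power of $\varepsilon$

The preceding construction deletes a small part of the square. A much larger gain is possible if we first pay for a little arithmetic structure, by requiring a few binary digits of $h$ to vanish. Along a line, agreement in these digits can then be used to force agreement in further digits, at almost no cost in area. The next lemma supplies the forcing step.

Fix positive integers $s$ and $a$. For $H\in\mathbb Z$ and $Z\in(\mathbb Z/4^a\mathbb Z)^s$, define $u_0,\dots,u_{a-1}\in\{0,1\}^s$ recursively. Put $U_{<i}=\sum_{l<i}2^lu_l$, and let $u_i$ be the vector of binary digits in position $2i$ of the coordinates of $Z-HU_{<i}$. Set $U(H,Z)=U_{<a}$. Call $(H,Z)$ *good* if no $u_i$ is the zero vector.

**Lemma 8.**

1. For each $H$, a fraction $(1-2^{-s})^a$ of all $Z$ make $(H,Z)$ good.
2. Let $U=U(H,Z)$ and $T\in\mathbb Z$. If $(H+T,Z+TU)$ is good, then $2^a$ divides $T$ and $U(H+T,Z+TU)=U$.

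*Proof.* For uniform $Z$, the digits below position $2i$ determine $u_0,\dots,u_{i-1}$. Given those digits, $u_i$ is uniform. This proves part 1.

For part 2, let $u_i'$ be the vectors of the second pair. Assume inductively that $2^i$ divides $T$ and that $u_l'=u_l$ for $l<i$. Then $u_i'$ is read from
$$(Z-HU_{<i})+T(U-U_{<i}).$$
Modulo $2^{2i+1}$, the last term equals $2^{2i}(T/2^i)u_i$. Hence $u_i'\equiv(1+T/2^i)u_i\pmod2$. Since $u_i'\ne0$, the integer $T/2^i$ is even and $u_i'=u_i$. ∎

To use the lemma in the plane, we read the $s$ coordinates of $Z$ from $s$ different scales of the one real variable $x$. The slope intended for one scale also moves the others. Digits of $h$ that are already known to agree will make these unwanted movements negligible modulo $4^a$.

**Proposition 9.** There is an absolute constant $C_0$ with the following property. Let $s\ge100$ and $b\ge s^6$ be integers, and put $D=\lceil be^{s/2}\rceil$. There is a set $E\subset[0,1]^2$ with
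$$|E|\ge2^{-C_0s^2b}$$
such that each $(h,x)\in E$ has a slope $v\in[0,1/10]$ satisfying
$$\big|\{(h',x')\in E:\ |x'-x-v(h'-h)|\le\eta\}\big|\le4\eta\,2^{-D}\qquad\text{for all }0<\eta\le2^{-C_0s^8D}.$$

*Proof.* Put $J=4s^2$ and $K=(J+1)D$. We work in $[0,2^K)\times[0,1]$ and rescale $h$ at the end.

Say that $h$ and $h'$ *agree to depth $q$ at level $j$* if their binary digits in positions $jD,\dots,jD+q-1$ coincide. In that case
$$\frac{h'-h}{2^{jD+q}}=\left\lfloor\frac{h'}{2^{jD+q}}\right\rfloor-\left\lfloor\frac{h}{2^{jD+q}}\right\rfloor+\vartheta,\qquad|\vartheta|<2^{-q}.\tag{3}$$
At levels $j>J$ all digits vanish, so there is agreement to every depth.

We start by keeping only the points whose $h$ has zero digits in positions $jD,\dots,jD+3b-1$ for all $0\le j\le J$. Any two such points agree to depth $3b$ at every level.

*The schedule of depths.* Put $\lambda_\tau(j)=\lfloor be^{j/\tau}\rfloor$, and decrease $\tau$ from $J$ to $8s$ in steps of $1/(48J)$. The initial agreement covers the depths $\lambda_J(j)$ at all levels. At levels $j<s$ it covers $\lambda_\tau(j)$ for every $\tau$ in this range.

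For each step $\tau\to\tau'$ and each $j=s,\dots,J$, we perform one *round*. Its purpose is to raise the depth at level $j$ from $\lambda=\lambda_\tau(j)$ to $\lambda+a=\lambda_{\tau'}(j)$. Rounds with $a=0$ are skipped. There are at most $48J^3$ rounds, and their values of $a$ sum to at most $K$.

For one round, put
$$\phi=be^{j/\tau},\qquad\Delta=\lfloor\phi/\tau\rfloor,\qquad q_i=\lambda+2a+i\Delta\quad(|i|<s).$$
We claim that
$$q_i\ge3a+s\ \text{ for all }i,\qquad q_i\le\lambda_\tau(j+i)\ \text{ for }i\ne0.\tag{4}$$
Since $j/\tau'-j/\tau\le1/(24\tau^2)$, we have $a\le\phi/(12\tau^2)+1$. Also $\lambda+i\Delta\ge\frac78\phi-1\ge a+s$, which gives the first inequality.

For the second, note that $\phi/(6\tau^2)\ge s^2/96\ge s+2$. Since $e^z\ge1+z+z^2/3$ for $|z|\le1$, we get for $i\ne0$
$$q_i\le\phi+\frac{i\phi}\tau+\frac\phi{6\tau^2}+s+2\le\phi\Big(1+\frac i\tau+\frac1{3\tau^2}\Big)\le\phi e^{i/\tau}.$$
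As $q_i$ is an integer, (4) follows. It is the strict convexity of the schedule that leaves room for the $a$ new digits.

*One round.* Every surviving point carries a current slope $v$, initially $0$. Number the rounds $\nu=1,2,\dots$. In round $\nu$, put
$$p=jD+\lambda,\qquad \xi_l=2^{3K\nu-l(D+\Delta)},\qquad\theta_l=2^{-p}/\xi_l\qquad(1\le l\le s).$$
Draw fresh independent offsets $o_l$, uniform in $[0,4^a)$ and common to all points. For a point $(h,x)$, set
$$H=\lfloor h/2^p\rfloor,\qquad z_l=\xi_l(x-vh)+o_l.$$
Discard the point unless each $z_l$ is within $1/4$ of an integer $Z_l$ and the pair $(H,Z\bmod4^a)$ is good. If it survives, add $\sum_lU_l\theta_l$ to its slope, where $U=U(H,Z)$. Since $a,\Delta\le D$, this increment lies in $[0,2^{K-3K\nu}]$.

Let $E$ be the set of points that survive all the rounds.

*The area.* Fix a point and the offsets of the earlier rounds. Then $z$ is uniform modulo $4^a$, so by Lemma 8 the point survives the round with probability $2^{-s}(1-2^{-s})^a$. The expected relative area of $E$ is therefore at least
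$$2^{-3b(J+1)}\cdot2^{-48J^3s}\cdot(1-2^{-s})^K\ge2^{-C_0s^2b}.$$
Here we used $b\ge s^6$ and $D\le b2^s$. Fix offsets for which the area is at least its expectation.

*Two points close to one line.* Let $(h,x)\in E$ have final slope $v^*$. Suppose that $(h',x')\in E$ satisfies $|x'-x-v^*t|\le\eta$, where $t=h'-h$ and
$$\eta\le2^{-3K(48J^3+1)}.$$
This bound on $\eta$ follows from the hypothesis if $C_0$ is large. We prove by induction that, after every round, the two points have the same current slope and agree to the scheduled depths.

Consider round $\nu$, and let $v$ be the common slope before it. The later increments of the first point total at most $2^{K+1-3K(\nu+1)}$. Since $|t|<2^K$ and $\xi_l\le2^{3K\nu}$,
$$\Big|z_l'-z_l-\sum_{l'}U_{l'}\,t\,\xi_l\theta_{l'}\Big|\le2^{1-K}+2^{-3K}\le\tfrac18 .$$
With $i=l-l'$, the definitions give
$$t\,\xi_l\theta_{l'}=4^a\,\frac t{2^{(j+i)D+q_i}}.$$

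For $i\ne0$, the second part of (4) allows us to apply (3) at level $j+i$. So this number is within $2^{2a-q_i}$ of a multiple of $4^a$.

For $i=0$ the number is $t/2^p$. By (3) at level $j$ and depth $\lambda$, it is within $2^{-\lambda}=2^{2a-q_0}$ of $T=H'-H$.

Each $U_{l'}$ is below $2^a$. By the first part of (4), these errors contribute at most $s2^{-s}\le1/8$ in total. Thus $z_l'-z_l$ is within $1/4$ of $TU_l$ modulo $4^a$. Both $z_l$ and $z_l'$ are within $1/4$ of their integers, so
$$Z'\equiv Z+TU\pmod{4^a}.$$

The second point survived, so $(H',Z')$ is good. Lemma 8 shows that the two slope increments are equal and that $H'\equiv H\pmod{2^a}$. The depth at level $j$ has therefore risen to $\lambda+a$, which completes the induction.

At the end, $h$ and $h'$ agree at level $J$ to depth $\lambda_{8s}(J)=\lfloor be^{s/2}\rfloor\ge D-1$. This confines $h'$ to a fraction at most $2^{1-D}$ of its range. For each $h'$, the coordinate $x'$ lies in an interval of length $2\eta$. Rescaling $h$ by $2^{-K}$ gives the area bound, and the rescaled slopes are at most $2^{1-K}\le1/10$. ∎

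**Theorem 10.** There are an absolute constant $c>0$ and a constant $C_d$ with the following property. Let $\varepsilon,\delta\in(0,1)$, put $X=\log(1/\varepsilon)/\log(1/\delta)$, and assume that
$$X\ge C_d,\qquad\log(1/\delta)\ge C_d\log^8X .$$
Then some set in $[0,1]^d$ of volume at least $1/2$, depending on $\varepsilon$ and $\delta$, has a uniform distribution for which
$$\mathrm E\,R(S,\varepsilon)\ge\delta\qquad\text{for all }n\le\varepsilon^{-1-c/\log^8X}.$$

*Proof.* Write $L=\log(1/\varepsilon)$ and $\Lambda=\log(1/\delta)$. Let $s$ be the largest integer with $s^6e^{s/2}\le X$, and put $b=\lfloor\Lambda/(4C_0s^2)\rfloor$. For large $C_d$ we have $100\le s\le2\ln X$, $s^6e^{s/2}\ge X/2$ and $b\ge s^6$. Proposition 9 applies, with
$$|E|\ge2^{-\Lambda/4}\ge8\delta,\qquad\frac L{16C_0s^8}\le D\le\frac L{2C_0s^8}.$$

Compress $E$ by a factor $4$ in the $x$-direction to obtain $E'\subset[0,1]\times[0,1/4]$. Let $P$ be uniform on
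$$\big(E'\cup([0,1]\times[\tfrac12,1])\big)\times[0,1]^{d-2}.$$
Its density lies between $1$ and $2$ on this set. The part over $E'$ has probability at least $2\delta$.

Take a point of that part, and the slab of half-width $\sqrt d\,\varepsilon$ around the product of its compressed line with $\mathbb R^{d-2}$. Inside the cube, this slab misses the region $x\ge1/2$. Apply Proposition 9 with $\eta=8\sqrt d\,\varepsilon\le2^{-L/2}$. It shows that the slab has probability at most $16\sqrt d\,\varepsilon2^{-D}$.

If $n\le2^{D/2}/\varepsilon$ and $C_d$ is large, the slab is empty with probability at least $1/2$. Fact 2 then gives $\mathrm E\,R(S,\varepsilon)\ge\delta$. The lower bound on $D$ yields the stated range of $n$. ∎

Two choices of $\delta$ illustrate the theorem.

- With $\log(1/\delta)=C_d(\log\log(1/\varepsilon))^8$, the target error tends to zero very slowly. Yet more than $\varepsilon^{-1-c/(\log\log(1/\varepsilon))^8}$ samples are needed to get below it.
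- With $\delta=\varepsilon^a$, for small fixed $a$ and $\varepsilon\to0$, more than $\varepsilon^{-1-c/\log^8(1/a)}$ samples are needed.

As $a\to0$, the quantity $1/\log^8(1/a)$ exceeds every fixed multiple of $a$. Hence there is no exponent $q$ such that, for every $\gamma>0$, a sample of size $C_{d,\gamma}\,\delta^{-q}\varepsilon^{-1-\gamma}$ gives expected risk below $\delta$ for all densities bounded by $2$ on the cube.

## 5 Conclusion

For each density, linear FROCC with separation $\varepsilon$ generalizes from $\varepsilon^{-1-o(1)}$ samples, however many directions it uses. Passing from one direction to all of them leaves the exponent unchanged in every dimension. It can still cost more than any power of a logarithm. Over bounded densities, with a slowly decreasing target error, it can cost almost a power of $1/\varepsilon$.

Two questions remain open. For a fixed density, we have not determined the worst overhead between $\exp(\log^c(1/\varepsilon))$ and $\varepsilon^{-o(1)}$. We also do not know whether, for fixed $\delta$, the exponent $1$ holds uniformly over all bounded densities on the cube. Nonlinear kernels, which give curved slabs, are not covered by our proofs.

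## References

[1] A. Bhattacharya, S. Varambally, A. Bagchi, S. Bedathur. FROCC: Fast random projection-based one-class classification. arXiv:2011.14317, 2020.

[2] B. Schölkopf, J. Platt, J. Shawe-Taylor, A. Smola, R. Williamson. Estimating the support of a high-dimensional distribution. *Neural Computation* 13, 2001.

[3] D. Tax, R. Duin. Support vector data description. *Machine Learning* 54, 2004.

[4] L. Devroye, G. Wise. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J. Appl. Math.* 38, 1980.

[5] A. Rényi, R. Sulanke. Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Z. Wahrscheinlichkeitstheorie* 2, 1963.

[6] R. Graham, A. Oberman. Approximate convex hulls: sketching the convex hull using curvature. arXiv:1703.01350, 2017.

[7] O. Nikodym. Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. *Fund. Math.* 10, 1927.

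[8] K. Falconer. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.* 53, 1986.

[9] D. Dąbrowski, M. Goering, T. Orponen. On the dimension of $s$-Nikodým sets. arXiv:2407.00306, 2024.

[10] T. Orponen, H. Roy. Nikodým maximal function with restricted directions. arXiv:2601.19631, 2026.

[11] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99, 1977.

[12] J. Bourgain. Besicovitch type maximal operators and applications to Fourier analysis. *Geom. Funct. Anal.* 1, 1991.

[13] A. Cohen, C. Pohoata, D. Zakharov. Lower bounds for incidences. *Invent. Math.*, 2025.

[14] A. Logunov, D. Zakharov. A fractal-like configuration of point-line pairs for the minimal distance problem. Preprint, 2025.

[15] Z. Hunter, C. Pohoata, J. Verstraete, S. Zhang. Large point-line matchings and small Nikodym sets. Preprint, 2026.

[16] C. Pohoata. The sharp exponent for the minimal distance problem. Preprint, 2026.

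[17] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA* 32, 1946.

[18] E. Dummit, M. Hablicsek. Kakeya sets over non-archimedean local rings. *Mathematika* 59, 2013.

[19] U. Keich. On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. *Bull. London Math. Soc.* 31, 1999.

[20] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.
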